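# Isotonic Empirical Bernstein Inequalities: Sharp Bounds for the Average Risk in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence intervals for the cumulative risk of an online learner, with i.i.d. data, losses in $[0,1]$ and a known horizon $n$. An interval may use the loss of every hypothesis on every example, and must have level $1-\delta$ for all learners, including randomized ones. We show that the sum of conditional variances in Bernstein-type bounds can be replaced by the squared norm $W$ of the isotonic regression of the conditional standard deviations, which can be polynomially smaller. Up to a factor $1\pm\varepsilon$ and an additive $O_\varepsilon(\ln n\ln(n/\delta))$, the best radius that can be guaranteed in terms of $W$ is $\sqrt{2W\ln(1/\delta)}$ when $\ln(1/\delta)\gg\ln n$, and $\sqrt{2\rho W(\ln(1/\delta)+\ln\ln n)}$ when $\ln(1/\delta)\ll\ln n$ and $\delta\le1/20$. Here $\rho\in[10/9,4]$ is the optimal competitive ratio of online speed scaling with quadratic cost and a common deadline.

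## 1 INTRODUCTION

An online algorithm run on $n$ i.i.d. examples produces hypotheses $h_0,\dots,h_{n-1}$. We would like to know the sum $S$ of their risks. The usual estimate of $S/n$ is the average $\hat R_n$ of the losses of each hypothesis on the example that follows it [Blum et al., 1999, Cesa-Bianchi et al., 2004]. Its error is governed by $V=\sum_t\sigma_t^2$, where $\sigma_t$ is the conditional standard deviation of the $t$-th loss. Cesa-Bianchi and Gentile [2008] control $V$ through the losses themselves. Peel, Anthoine and Ralaivola [2013] estimate it by testing each hypothesis on a second example. Later empirical Bernstein inequalities hold uniformly in time, with iterated logarithm rates [Howard et al., 2021, Orabona, 2026]. Applied to $S$, all these results bound the same martingale.

The construction of Peel et al. raises a further question. If a hypothesis may be tested on later examples, how short can a confidence interval for $S$ be? Such tests have been used to estimate the performance of the *last* hypothesis of a *stable* algorithm [Jia et al., 2024, Pardeshi et al., 2025]. We consider $S$, assume no stability, and allow any function of the full matrix of losses.

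Let $W\le V$ be the squared norm of the nondecreasing least squares fit to $(\sigma_1,\dots,\sigma_n)$, and let $L=\ln(1/\delta)$. For losses in $[0,1]$ and a known horizon, we give an explicit interval whose radius is, with probability $1-\delta$,

$$O\Big(\sqrt{W(L+\ln\ln n)}+L+\ln\ln n\Big).$$

For some learners, at fixed $\delta$, it locates $S/n$ within $O(\ln\ln n/n)$, although $\hat R_n$ is off by order $n^{-3/4}$. We then find the exact leading term, neglecting an additive $O(\ln n\ln(n/\delta))$:

$$\sqrt{2WL}\quad\text{if }L\gg\ln n,\qquad\qquad\sqrt{2\rho W(L+\ln\ln n)}\quad\text{if }\ln20\le L\ll\ln n.$$

The first expression is optimal for every prescribed sequence $(\sigma_t)$ with $W\gg L\ln^2n$. The second is optimal in the worst case over randomized learners. Its constant $\rho>1$ comes from the scheduling problem of Yao et al. [1995]. Iterated logarithm lower bounds are known in other estimation problems [Duchi and Haque, 2024], including at a fixed horizon [Vovk and Wang, 2026]. To our knowledge, the roles of $W$ and $\rho$, and the change of constant, are new.

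Section 2 sets up the problem and the scheduling tools. Section 3 proves a martingale inequality, which Section 4 turns into our upper bounds. Section 5 contains the lower bounds.

## 2 PRELIMINARIES

Throughout, $n\ge3$, $0<\delta<1$, $u_t=n-t+1$ and $H_n=\sum_{u\le n}1/u$. Norms are Euclidean, and $0/0=0$.

### 2.1 Instances and Certificates

An *instance* consists of i.i.d. examples $Z_1,\dots,Z_n\sim\mathcal D$ and functions $f_1,\dots,f_n$ with values in $[0,1]$. The functions are *predictable*: $f_t$ is determined by $Z_1,\dots,Z_{t-1}$ and an independent random seed, which together generate $\mathcal F_{t-1}$. In online learning, $f_t(x,y)=\ell(h_{t-1}(x),y)$. Every instance has this form, with $\ell(p,y)=p$. Let $\mu_t$ and $\sigma_t$ be the mean and standard deviation of $f_t$ under $\mathcal D$, and let $S=\sum_t\mu_t$.

**Definition 1** (Certificate)**.** A *$\delta$-certificate* is an interval $I$, computed from the matrix $(f_t(Z_s))_{t,s\le n}$, such that $\mathbb P[S\in I]\ge1-\delta$ in every instance. Its half-length is written $\operatorname{rad}I$.

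### 2.2 Two Concentration Inequalities

**Lemma 1** (Freedman [1975])**.** *Let $M$ be a sum of martingale differences bounded by $1$ in absolute value, and $Q$ the sum of their conditional variances. For constants $v,\Gamma>0$,*
$$\mathbb P\big[|M|\ge\sqrt{2v\Gamma}+2\Gamma/3,\ Q\le v\big]\le2e^{-\Gamma}.$$

**Lemma 2** (Maurer and Pontil [2009, Theorem 10])**.** *Let $\hat s^2$ be the unbiased sample variance of $m\ge2$ i.i.d. variables in $[0,1]$ with variance $s^2$. Then $\mathbb P\big[|\hat s-s|>\sqrt{2\Gamma/(m-1)}\big]\le2e^{-\Gamma}$ for all $\Gamma>0$.*

### 2.3 Isotonic Regression and Speed Scaling

View $x\in\mathbb R_+^d$ as amounts of work arriving in $d$ rounds. A *schedule* of $x$ is a vector $y\in\mathbb R_+^d$ with $\sum_{k\le s}y_k\le\sum_{k\le s}x_k$ for all $s$, and equality for $s=d$. Its *backlog* is $B_s=\sum_{k\le s}x_k-\sum_{k<s}y_k$.

The isotonic regression $x^*$ lists the slopes of the greatest convex minorant of the partial sums of $x$. It is a nondecreasing schedule, and it clears its backlog at the end of each maximal interval on which it is constant. Put
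$$W(x)=\|x^*\|^2=\langle x,x^*\rangle,\qquad W=W(\sigma_1,\dots,\sigma_n).$$
We use the classical formulas
$$\sqrt{W(x)}=\min_{y\text{ schedule of }x}\|y\|=\max\{\langle a,x\rangle:0\le a_1\le\dots\le a_d,\ \|a\|\le1\}.\tag{1}$$
Indeed, summation by parts gives $\langle a,x\rangle\le\langle a,y\rangle\le\|y\|$, with equality for $y=x^*$ and $a=x^*/\|x^*\|$. In particular, $\sqrt{W(x)}$ is monotone and subadditive in $x$, and at most $\|x\|$.

**Definition 2** (Competitive ratio)**.** A *rule* on $\Omega\subset\mathbb R_+^d$ assigns to each $x\in\Omega$ a schedule $y$, with $y_s$ depending only on $x_1,\dots,x_s$. It is *prompt* if always $y_s\ge B_s/(d-s+1)$. Let $\rho$ be the least constant such that, for every $d$ and every finite $\Omega$, some rule satisfies $\|y\|^2\le\rho W(x)$ on $\Omega$.

This is online speed scaling [Yao et al., 1995, Bansal et al., 2012] in discrete time, with quadratic cost and one deadline. Cohen [2014] studies a closely related ratio for unbiased estimation under monotone sampling. We will not need the value of $\rho$.

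**Lemma 3.**

1. *The rule in the definition of $\rho$ can be taken prompt.*
2. *For each $0<\rho'<\rho$, there are a finitely supported law $\nu$ on some $\mathbb R_+^d$ and a nonnegative submartingale $(a_k)$ for $\mathcal G_k=\sigma(x_1,\dots,x_k)$, $x\sim\nu$, such that*
$$\mathbb E\langle a,x\rangle\ge\mathbb E\|a\|^2\ge\rho'\,\mathbb EW(x)>0.\tag{2}$$
3. $10/9\le\rho\le4$.

*Proof.* The rules on a finite set form a compact convex set. A rule on a subset extends to the whole set: once the input prefix matches no element of the subset, serve all work immediately.

1. Among the rules with ratio at most $\rho$, take one minimizing $\sum_{x\in\Omega}\|y(x)\|^2$. Suppose $y_s<c:=B_s/(d-s+1)$ at some prefix. Each continuation has a first round $s'>s$ with $y_{s'}\ge c$, and the backlog is not cleared in rounds $s,\dots,s'-1$. Moving a small common amount from $s'$ to $s$ gives a rule with smaller cost on each continuation, a contradiction.

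2. Choose a finite $\Omega\not\ni0$ on which every rule has ratio at least $\rho'$. The minimax theorem gives a law $\pi$ with $\mathbb E_\pi[\|y\|^2/W(x)]\ge\rho'$ for all rules. For $\nu(x)\propto\pi(x)/W(x)$, this reads $\mathbb E_\nu\|y\|^2\ge\rho'\mathbb E_\nu W(x)$. Let $a$ minimize $\mathbb E_\nu\|y\|^2$ among rules on the support of $\nu$.

   Since $y=x$ is a rule, first-order optimality gives $\mathbb E\langle a,x-a\rangle\ge0$. At a prefix where $a_k>0$, a little work can be postponed to round $k+1$, so optimality also gives $a_k\le\mathbb E[a_{k+1}|\mathcal G_k]$. When $a_k=0$ this is trivial.

3. On the inputs $(1,0)$ and $(1,1)$, a rule has ratios $1+(2y_1-1)^2$ and $1+(1-y_1)^2$. One of them is at least $10/9$. Next, put $\bar a_k=\max_{l\le k}a_l$. By (1), (2) and Doob's inequality,
$$\mathbb E\|a\|^2\le\mathbb E\langle\bar a,x\rangle\le2\sqrt{\mathbb E\|a\|^2\,\mathbb EW(x)}.$$
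Hence $\rho'\le4$. □

## 3 EMPIRICAL BERNSTEIN INEQUALITY WITH PAIRED LOSSES

Let $g_1,\dots,g_n$ be predictable functions with values in $[0,b]$, and let $v_s$ be the variance of $g_s$ under $\mathcal D$. Set
$$M=\sum_{s\le n}\Big(g_s(Z_s)-\int g_s\,d\mathcal D\Big),\qquad Q=\sum_{s\le n}v_s,\qquad\hat Q=\frac12\sum_{s<n}\big(g_s(Z_s)-g_s(Z_{s+1})\big)^2.$$
The statistic $\hat Q$ is the unnormalized estimator of Peel et al. [2013].

**Theorem 1.** *Let $0<\eta\le1$ and $\Gamma=\ln\frac{10\ln n}{\eta\delta}$. With probability at least $1-\delta$,*
$$|M|\le(1+\eta)\sqrt{2\hat Q\Gamma}+\frac{5b\Gamma}{\sqrt\eta}\le(1+\eta)^2\sqrt{2Q\Gamma}+\frac{9b\Gamma}{\sqrt\eta}.\tag{3}$$

The proof uses the standard stratification over the variance, together with a comparison between $\hat Q$ and $Q'=Q-v_n$.

**Lemma 4.** *If $b=1$, then with probability at least $1-2e^{-\Gamma}$,*
$$Q'\le(1+\eta)(\hat Q+\Gamma/\eta)\qquad\text{and}\qquad\hat Q\le(1+\eta)(Q'+\Gamma/\eta).$$

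*Proof.* The variable $Y_s=(g_s(Z_s)-g_s(Z_{s+1}))^2\in[0,1]$ is $\mathcal F_{s+1}$-measurable and has mean $2v_s$ given $\mathcal F_{s-1}$. By convexity, for every real $\lambda$,
$$\mathbb E\big[\exp(\lambda Y_s-2(e^\lambda-1)v_s)\mid\mathcal F_{s-1}\big]\le1.$$
Iterate this over the odd and the even indices separately. The Cauchy–Schwarz inequality then gives $\mathbb E\exp(\lambda\hat Q-(e^\lambda-1)Q')\le1$. Apply Markov's inequality with $\lambda=-\eta$ and with $\lambda=\ln(1+\eta)$. Both $1-e^{-\eta}$ and $\ln(1+\eta)$ are at least $\eta/(1+\eta)$. □

*Proof.* (Theorem 1) Rescale so that $b=1$. Apply Lemma 1 to $v=(1+\eta)^i$ for $0\le i\le\lceil\log_{1+\eta}n\rceil$, and apply Lemma 4. The total failure probability is at most $(6+4\ln n/\eta)e^{-\Gamma}\le\delta$.

Since $v_n\le1/4$, the smallest grid point $v\ge Q$ is at most $(1+\eta)Q'+1$. Therefore
$$|M|\le(1+\eta)\sqrt{2\hat Q\Gamma}+2\sqrt2\,\Gamma/\sqrt\eta+\sqrt{2\Gamma}+2\Gamma/3.$$
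As $\Gamma\ge2$, this proves the first inequality. The second follows from the upper bound on $\hat Q$. □

*Remark 1.* The inequality stated by Peel et al. lacks the factor $2$ under the square root, and this factor is needed. For a fixed hypothesis with a fair Bernoulli loss, the failure probability of their bound tends to $\mathbb P[N(0,1)>\sqrt{\ln(2/\delta)}]$, which is about $0.003$ for $\delta=0.001$. We use their estimator but none of their inequalities.

## 4 APPLICATION TO ONLINE LEARNING

Take nonnegative $\mathcal F_{s-1}$-measurable weights $w_{ts}$, $t\le s$, with $\sum_sw_{ts}=1$ and $\sum_tw_{ts}\le b$. Define
$$g_s=\sum_{t\le s}w_{ts}f_t,\qquad\hat S=\sum_sg_s(Z_s).$$
Then $M=\hat S-S$, and the triangle inequality in $L^2(\mathcal D)$ gives
$$Q\le\sum_s\Big(\sum_tw_{ts}\sigma_t\Big)^2.\tag{4}$$
The inner sums form a schedule of $\sigma$. Choosing the weights is thus a speed scaling problem, in which $\hat R_n$ serves all work on arrival.

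### 4.1 An Explicit Inequality

The following weights are a discrete version of the rule qOA of Bansal et al. [2012], with $q=2$.

**Theorem 2.** *Let $w_{ts}=\frac{2u_s}{u_t(u_t+1)}$, and let $\eta,\Gamma$ be as in Theorem 1. In every instance, with probability at least $1-\delta$,*
$$|S-\hat S|\le(1+\eta)\sqrt{2\hat Q\Gamma}+\frac{10\Gamma}{\sqrt\eta}\le(1+\eta)^2\sqrt{\tfrac{32}3W\Gamma}+\frac{18\Gamma}{\sqrt\eta}.$$

*Proof.* The weights satisfy the conditions above with $b=2$, so it suffices to show $Q\le\frac{16}3W$. Put $c_r=1/(u_r(u_r+1))$ for $r\ge1$, and $c_0=0$. For $r\le t$,
$$\sum_{s\ge t}w_{rs}w_{ts}=\tfrac23(2u_t+1)c_r.$$
Let $t'$ end the maximal interval containing $t$ on which $\sigma^*$ is constant. Then $\sum_{i=r}^t\sigma_i\le\sum_{i=r}^{t'}\sigma_i^*\le u_r\sigma_t^*$. As $(c_r)$ increases, summation by parts gives
$$\sum_{r\le t}c_r\sigma_r\le\sigma_t^*\sum_{r\le t}(c_r-c_{r-1})u_r=\sigma_t^*\Big(c_tu_t+\sum_{r<t}c_r\Big)\le\frac{2\sigma_t^*}{u_t+1}.$$
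Expanding (4), we obtain
$$Q\le\frac43\sum_t\sigma_t(2u_t+1)\frac{2\sigma_t^*}{u_t+1}\le\frac{16}3\langle\sigma,\sigma^*\rangle.\qquad\square$$

To compare with earlier bounds, suppose that $\sigma_t$ is nonincreasing. Then $W=(\sum_t\sigma_t)^2/n$.

- If $\sigma_t$ is constant, then $W=V$ and nothing is gained.
- If $\sigma_t$ is proportional to $t^{-1/2}$, then $V$ grows like $\ln n$ while $W$ stays bounded.
- If the first $\lfloor\sqrt n\rfloor$ losses are fair Bernoulli variables and the others vanish, then $V\sim\sqrt n/4$ and $W\le1/4$.

In the last case the actual error of $\hat R_n$ has order $n^{-3/4}$, so no concentration inequality for $\hat R_n$ can do better. Theorem 2 certifies $S/n$ within $O((L+\ln\ln n)/n)$. The cost is $O(n^2)$ loss evaluations.

### 4.2 Inequalities with Sharp Constants

**Theorem 3.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all $n$ and $\delta$, each of the bounds below is satisfied by some $\delta$-certificate, with probability at least $1-\delta$ in every instance:*
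$$\operatorname{rad}I\le(1+\varepsilon)\sqrt{2\rho W(L+\ln\ln n)}+C_\varepsilon\ln n\ln(n/\delta),\tag{5}$$
$$\operatorname{rad}I\le(1+\varepsilon)\sqrt{2W(L+C_\varepsilon\ln n)}+C_\varepsilon\ln n\ln(n/\delta).\tag{6}$$

Both bounds come from a reduction of certificates to rules. Its last step is a form of sample variance penalization [Maurer and Pontil, 2009].

**Lemma 5.** *Let $0<\eta\le1/2$ and $c\le3$. Let $\mathcal A$ be a finite family of prompt rules on $\{0,\frac1n,\dots,2\}^n$ such that, for each input $x$, one of them has $\|y\|\le c\sqrt{W(x)}+1$. Put $\Gamma=\ln\frac{20|\mathcal A|\ln n}{\eta\delta}$. Some $\delta$-certificate satisfies, with probability at least $1-\delta$ in every instance,*
$$\operatorname{rad}I\le\frac{(1+\eta)^2}{1-\eta}\,c\sqrt{2W\Gamma}+C_\eta\Big(\sqrt{\Gamma\ln n\ln(n/\delta)}+\Gamma\ln n\Big).$$

*Proof.* *Estimating $\sigma$.* Let $\tau(t)=t+\lfloor\eta u_t\rfloor$ and $e_t=2\sqrt{\ln(4n/\delta)/(\eta u_t)}$. If $\eta u_t<4$, set $\hat\sigma_t=1$. Otherwise, add $e_t$ to the sample standard deviation of $f_t$ on $Z_t,\dots,Z_{\tau(t)-1}$, cap the result at $1$, and round it up to a multiple $\hat\sigma_t$ of $1/n$. By Lemma 2, with probability at least $1-\delta/2$,
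$$\sigma_t\le\hat\sigma_t\le\sigma_t+2e_t+1/n\quad\text{for all }t.\tag{7}$$

*Delaying the work.* We have $u_{\tau(t)}=\lceil(1-\eta)u_t\rceil$, so $\tau$ is nondecreasing and takes each value at most twice. Thus $x_s=\sum_{t:\tau(t)=s}\hat\sigma_t$ is an admissible input, and $x_s$ is $\mathcal F_{s-1}$-measurable. For nonnegative nondecreasing $a$, write $\tilde a(u)=a_{n-u+1}$. Then
$$\|a\circ\tau\|^2\le\int_0^n\tilde a(\lceil(1-\eta)z\rceil)^2dz\le\frac{\|a\|^2}{1-\eta}.\tag{8}$$
Since $\langle a,x\rangle=\langle a\circ\tau,\hat\sigma\rangle$, formula (1) gives, on the event (7),
$$\sqrt{(1-\eta)W(x)}\le\sqrt{W(\hat\sigma)}\le\sqrt W+4\sqrt{H_n\ln(4n/\delta)/\eta}+1.\tag{9}$$

*Building the weights.* Run a rule of $\mathcal A$ on $x$. Give $f_t$ a pending weight of $1$ at round $\tau(t)$. At round $s$, serve the fraction $y_s/B_s$ of every pending weight, or all of it if $B_s=0$. Let $p_{ts}$ be the weight of $f_t$ served at round $s$. Then $\sum_sp_{ts}=1$ and $\sum_tp_{ts}\hat\sigma_t=y_s$.

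To control the range, we spread this service over later rounds. With $|\cdot|$ denoting length, set
$$w_{tr}=\sum_sp_{ts}\,\chi(u_s,u_r),\qquad\chi(u,v)=\frac{\big|((1-\eta)u,u]\cap(v-1,v]\big|}{\eta u}.$$
The kernel vanishes unless $v\le u\le2v$, is at most $1/(\eta v)$, and satisfies $\sum_v\chi(u,v)=1$. So the weights are predictable and $\sum_rw_{tr}=1$. Moreover,
$$\sum_u\chi(u,v)\le\frac1{\eta v}\int_{v-1}^v\#\Big(\mathbb Z\cap\big[z,z+\tfrac{\eta v}{1-\eta}\big)\Big)dz=\frac1{1-\eta}.$$
By (4) and Cauchy–Schwarz, on the event (7),
$$Q\le\sum_r\Big(\sum_sy_s\chi(u_s,u_r)\Big)^2\le\frac{\|y\|^2}{1-\eta}.\tag{10}$$

*Bounding the range.* Let $U_s$ be the total pending weight just before the service of round $s$. Promptness gives $U_{s+1}\le(1-1/u_s)U_s+2$, that is, $U_{s+1}/u_{s+1}\le U_s/u_s+2/u_{s+1}$. Hence $U_s\le2H_nu_s$, and the weight served from round $s$ onwards is at most $4H_nu_s$. Round $r$ receives weight only from rounds with $u_s\le2u_r$. Therefore $\sum_tw_{tr}\le b:=8H_n/\eta$.

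*Selecting a rule.* Apply Theorem 1 to each rule at level $\delta/(2|\mathcal A|)$, and return the shortest of the resulting intervals. All of them cover $S$ with probability at least $1-\delta/2$. The bound on the radius follows from (3), (9) and (10). □

*Proof.* (Theorem 3) Take $\eta$ small in terms of $\varepsilon$. For (5), use the single prompt rule of Lemma 3, with $c=\sqrt\rho$. For $n\ge n_0(\eta)$ we have $\Gamma\le(1+\eta)(L+\ln\ln n)$. For smaller $n$, return $[0,n]$.

For (6), group the rounds into epochs according to the value of $\lfloor\log_{1/(1-\eta)}u_t\rfloor$. Consider the nondecreasing sequences $a$ that are constant on epochs and take values in $\{(1+\eta)^i/n:i\ge0\}\cap[0,3]$. There are $O(\ln n/\eta)$ epochs and values, hence $e^{O(\ln n/\eta)}$ such sequences. Each defines a prompt rule
$$y_s=\max\{B_s/u_s,\ \min(a_s,B_s)\}.$$
The epoch of $t$ ends no later than $\tau(t)$. So for each $x$, one of the sequences satisfies $x^*\le a\le(1+\eta)\,x^*\circ\tau+1/n$.

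For this sequence, we show by induction that $B_s\le B_s^*$, where $B_s^*$ is the backlog of $x^*$. Note that $B_s^*\le u_sx_s^*$. If $B_s\le B_s^*$, then $y_s=\min(a_s,B_s)$, and $B_s-y_s\le B_s^*-x_s^*$, which completes the induction. Thus $y\le a$. By (8), Lemma 5 applies with $c=(1+\eta)/\sqrt{1-\eta}$ and $\Gamma\le L+O_\eta(\ln n)$. □

## 5 LOWER BOUNDS

In this section $\mathcal D$ has no atoms, and each $f_t$ is redefined to equal $1/2$ at $Z_1,\dots,Z_{t-1}$. This leaves $\mu_t$ and $\sigma_t$ unchanged, and makes the entries $f_t(Z_s)$ with $s<t$ uninformative.

### 5.1 A Lower Bound for Every Variance Profile

**Theorem 4.** *Let $\sigma\in[0,\frac12]^n$ satisfy $W=W(\sigma)>L/2$. There is an instance with standard deviations exactly $\sigma$ in which, for every $\delta$-certificate and $0<z<\sqrt{2L}$,*
$$\mathbb P\Big[\operatorname{rad}I\ge\Big(1-\frac L{2W}\Big)\big(\sqrt{2L}-z\big)\sqrt W\Big]\ge1-4e^{-z^2/2}.$$

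This matches (6) when $L\gg\ln n$ and $W\gg L\ln^2n$.

*Proof.* An example consists of signs $\xi_1,\dots,\xi_n$ and an independent uniform variable on $[0,1]$. Under $\mathbb P_\theta$, $|\theta|<2$, the sign $\xi_n$ has mean $\theta\sigma_n^*$. The others are $\xi_t=\zeta_t\xi_{t+1}$, for independent signs $\zeta_t$ of mean $\sigma_t^*/\sigma_{t+1}^*$. Thus $\xi_t$ has mean $\theta\sigma_t^*$. With $f_t=\frac12+\sigma_t\xi_t$, we get $S=n/2+\theta W$. The claimed instance is $\mathbb P_0$.

Column $s$ of the loss matrix is a function of the signs $\xi_1,\dots,\xi_s$ of $Z_s$. Given $\xi_s$, their law does not depend on $\theta$. With $q_s=\theta\sigma_s^*$, the log-likelihood ratio of all these signs against $\mathbb P_0$ is
$$\lambda=\sum_s\ln\big(1+q_s\xi_s(Z_s)\big)=\frac12\sum_s\ln(1-q_s^2)+\sum_s\xi_s(Z_s)\operatorname{artanh}q_s.$$
Put $\kappa=(1-L/(2W))^{-1}$, $D=\sqrt{2L}-z$ and $\theta=\pm D/(\kappa\sqrt W)$. Then $q_s^2\le L/(2W)$, so $-\ln(1-q_s^2)\le\kappa q_s^2$ and $|\operatorname{artanh}q_s|\le\kappa|q_s|$. Hoeffding's inequality gives $\mathbb P_0[\lambda<-D^2/2-Dz]\le e^{-z^2/2}$. Changing measure,
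$$\mathbb P_0[n/2+\theta W\notin I]\le e^{-z^2/2}+\delta e^{D^2/2+Dz}=2e^{-z^2/2}.$$
An interval containing both points $n/2\pm|\theta|W$ has the stated radius. □

### 5.2 The Price of an Unknown Profile

The factor $\rho$ entered (5) because our weights are predictable. A certificate sees the whole run before answering, so one might hope to remove this factor, as in (6). At moderate confidence levels this is impossible.

**Theorem 5.** *Let $0<\varepsilon<1$, and let $\delta=\delta_n\le1/20$ satisfy $L=o(\ln n)$. For all large $n$ and every $\delta$-certificate, there is an instance, with a randomized learner, in which with probability at least $1/2$,*
$$\operatorname{rad}I\ge\max\Big\{n^{1/8},\ (1-\varepsilon)\sqrt{2\rho W(L+\ln\ln n)}\Big\}.$$

The term $n^{1/8}$ shows that no polylogarithmic remainder can make up for a smaller leading constant.

The learner we construct plays the hard inputs of Lemma 3 many times. As in the van Trees inequality [Gill and Levit, 1995], we translate a parameter drawn from a wide prior. Here the translation depends on the whole input, including its future. The learner hides this dependence by slightly correlating its choices with the past noise.

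**Directions.** Fix $\eta\in(0,1)$ and $\rho'<\rho$. Take $d,\nu,a$ from Lemma 3 and put $\Sigma=\mathbb E\|a\|^2$. Constants below may depend on these choices, but not on $n$ or on the certificate.

Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis, and $\Pi_k$ the projection on the first $k$ coordinates. Define unit vectors by
$$e_1=\mathbf b_1,\qquad e_{k+1}=c_ke_k+\sqrt{1-c_k^2}\,\mathbf b_{k+1},\qquad c_k=\frac{a_k}{\mathbb E[a_{k+1}|\mathcal G_k]}\in[0,1].$$
Set $v_k=a_ke_k$ and $p=\sum_kx_ke_k$. Then $\Pi_k\mathbb E[v_{k+1}|\mathcal G_k]=v_k=\Pi_kv_k$. By iteration $\Pi_k\mathbb E[v_d|\mathcal G_k]=v_k$, and so
$$\mathbb E\langle p,v_d\rangle=\mathbb E\langle a,x\rangle\ge\Sigma.\tag{11}$$

**Time scales.** Put $\Lambda=L+\ln\ln n$ and
$$\phi=\big\lfloor\min\{\Lambda,(\ln n/\Lambda)^{1/3}\}\big\rfloor,\qquad K=\lceil\phi\Lambda\rceil,\qquad J=\Big\lfloor\frac{\ln n}{\phi K}\Big\rfloor,$$
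$$\gamma=(1-\eta)\sqrt{\frac{2\Lambda}{K\Sigma}},\qquad\kappa=\frac{8\delta}J.$$
Then $\phi,K,J\to\infty$, $\gamma\to0$ and $\phi^{JK}=n^{o(1)}$. Since $\ln J=\ln\ln n-O(\ln\Lambda)$, we also have $\ln(1/\kappa)\sim\Lambda$.

The run ends with $J$ consecutive *periods* of $K$ *blocks* each. Block $i\le JK$ has $d$ *stages*, each of $m_i=\lceil\sqrt n\rceil\phi^{JK-i}$ rounds. The blocks take $n^{1/2+o(1)}$ rounds in total, and before them $f_t=1/2$. At most $dm_i/(\phi-1)$ rounds follow block $i$. Period $j$ has amplitude $A_j=n^{1/8}\phi^j$.

**Data and learner.** Draw independent parameters $\theta^i\sim N(0,\phi I_d)$, one per block. Given these, an example consists of independent vectors $\xi^i\sim N(\theta^i/\sqrt{m_i},I_d)$. The learner may depend on the parameters, because a certificate must be valid in every instance.

Each period is played with a *tilt* $\alpha\in\{0,\gamma,-\gamma\}$. In block $i$ of period $j$, the learner generates an input $x=x^i$ one coordinate at a time, starting with $x_1$ drawn from its marginal under $\nu$. During stage $k$ it uses
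$$f_t=\tfrac12+\operatorname{clip}\big(A_jx_k\langle e_k,\xi^i\rangle/\sqrt{m_i}\big),$$
where clip is the projection on $[-\frac12,\frac12]$. Let
$$X_k=m_i^{-1/2}\sum_{s\in\text{stage }k}\xi^i(Z_s),\qquad N_k=\sum_{l\le k}\Pi_l(X_l-\theta^i).$$
After stage $k<d$, the learner draws $x_{k+1}$ from $\nu(\cdot|\mathcal G_k)$ reweighted by
$$\exp\big(-\alpha\langle v_{k+1}-v_k,N_k\rangle-\psi_k\big),$$
where $\psi_k$ normalizes. Since $N_k=\Pi_kN_k$, the inner product is centered under $\nu(\cdot|\mathcal G_k)$. Hence
$$0\le\psi_k\le C\min\{\gamma\|N_k\|,\gamma^2\|N_k\|^2\}.\tag{12}$$

**Records and tails.** The *record* of block $i$ consists of:

- the input $x^i$ and the shifted parameter $\vartheta^i=\theta^i-\alpha v_d(x^i)$;
- the vectors $\Pi_k\xi^i(Z_s)$ for $s$ in stage $k$, for each $k$;
- the vectors $\xi^i(Z_s)$ for the rounds $s$ of the same period that follow the block.

The record of a period collects those of its blocks, which are independent. Let $\mathbb Q_\alpha$ be its law, omitting the index of the period. The *tail* of a period consists of the $\xi^i(Z_s)$ with block $i$ in the period and round $s$ after it. The record and the tail determine the period's rows of the loss matrix, through a map that does not depend on $\alpha$.

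**Lemma 6.** *Uniformly over the periods and over $\alpha=\pm\gamma$:*

1. $\mathbb Q_0[\kappa\,d\mathbb Q_0/d\mathbb Q_\alpha>1]=o(1)$.
2. *Given any value of the record, the laws of the tail under tilts $\alpha$ and $0$ are at total variation distance $o(1)$.*

*Proof.* Fix a block and drop its index. Put $\zeta_k=\Pi_k(X_k-\vartheta)$ for $1\le k\le d$, and
$$\zeta_0=-\vartheta/\phi+m^{-1/2}\sum_s\big(\xi(Z_s)-\vartheta/\sqrt m\big),$$
where $s$ runs over the rounds of the period that follow the block. Under $\mathbb Q_0$, the variables $x,\zeta_0,\dots,\zeta_d$ are independent. Their laws are $x\sim\nu$, $\zeta_k\sim N(0,\Pi_k)$ for $k\ge1$, and $\zeta_0\sim N(0,\beta I_d)$ with $\beta=O(1/\phi)$.

For each fixed $x$, the substitution $\theta=\vartheta+\alpha v_d$ is a translation. Multiplying the densities of the prior, the observations and the learner's choices, we find that the log-likelihood ratio of tilt $\alpha$ against tilt $0$ for this block is
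$$\lambda=\alpha\sum_{k=0}^d\langle v_d,\zeta_k\rangle-\frac{\alpha^2}2\Big(\beta\|v_d\|^2+\sum_{k=1}^d\|\Pi_kv_d\|^2\Big)-\sum_{k=1}^{d-1}\Big(\alpha\langle v_{k+1}-v_k,N_k\rangle+\psi_k\Big),$$
where $N_k=\sum_{l=1}^k(\zeta_l-\alpha\Pi_lv_d)$. The terms linear in $\alpha$ telescope. Using (12),
$$\lambda=\alpha G+O\big(\gamma^2(1+\|\zeta\|^2)\big),\qquad G=\langle v_d,\zeta_0\rangle+\sum_{k=1}^d\langle v_k,\zeta_k\rangle,$$
and $|\lambda|\le C\gamma(1+\|\zeta\|)$.

Under $\mathbb Q_0$ we have $\mathbb EG^2=\Sigma+o(1)$, so $\mathbb E\lambda^2=\gamma^2(\Sigma+o(1))$. The two laws are equivalent, so $\mathbb Ee^\lambda=1$. Also $\mathbb E|\lambda|^3e^{|\lambda|}=O(\gamma^3)$. Taylor's formula therefore gives $\mathbb E\lambda=-\frac12\gamma^2(\Sigma+o(1))$.

Summing over the $K$ blocks, $\ln(d\mathbb Q_0/d\mathbb Q_\alpha)$ has mean $((1-\eta)^2+o(1))\Lambda$ and variance $O(\Lambda)$ under $\mathbb Q_0$. As $\ln(1/\kappa)\sim\Lambda$, Chebyshev's inequality proves the first claim.

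Given the record, the tail vectors are independent with laws $N((\vartheta^i+\alpha v_d(x^i))/\sqrt{m_i},I_d)$. If $n'$ rounds follow the period, the Kullback–Leibler divergence between the two tails is at most $C\gamma^2\sum_in'/m_i=O(\gamma^2/\phi)$. Pinsker's inequality proves the second claim. □

*Proof.* (Theorem 5) *The mixtures.* Let $\mathbb P_j^\alpha$ be the following law. The periods before $j$ have independent uniform tilts in $\{\pm\gamma\}$, period $j$ has tilt $\alpha$, and $f_t=1/2$ afterwards. At the end of each period with tilt $\alpha'\ne0$, the learner raises a *flag* with probability $\min\{1,\kappa\,d\mathbb Q_0/d\mathbb Q_{\alpha'}\}$, evaluated at that period's record. Each flag has probability at most $\kappa$. Under $\mathbb P_j^\alpha$ the flags have no effect.

Under a further law $\mathbb P'$, all tilts are independent and uniform in $\{\pm\gamma\}$, and the learner switches to $f_t=1/2$ after its first flag. The record is known to the learner when the period ends. So each of these laws is a mixture of instances over $(\theta^i)$, and in particular $\mathbb P'[S\notin I]\le\delta$.

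*The target.* Suppose that the learner stops after period $j$, played with tilt $\alpha$. Without clipping, $S$ would equal $T_j+\alpha\Delta_j$, where
$$T_j=\frac n2+\sum_{l<j}A_l\sum_{i\in\text{period }l}\langle p(x^i),\theta^i\rangle+A_j\sum_{i\in\text{period }j}\langle p(x^i),\vartheta^i\rangle,$$
$$\Delta_j=A_j\sum_{i\in\text{period }j}\langle p(x^i),v_d(x^i)\rangle.$$
Except with probability $\exp(-n^{1/2-o(1)})=o(\delta)$, we have $\|\theta^i\|\le\sqrt{m_i}$ for all $i$. Every argument of clip is then Gaussian under $\mathcal D$, with mean and standard deviation at most $n^{-1/8+o(1)}$ in absolute value. So, for large $n$, clipping changes $S$ by at most $1$.

Let $E_j^\alpha=\{\operatorname{dist}(T_j+\alpha\Delta_j,I)>1\}$, and let $F_j$ be the event that no flag is raised before period $j$. Splitting $\mathbb P'$ according to the first flag and the tilt of its period gives
$$\frac12\sum_{j\le J}\sum_{\alpha=\pm\gamma}\mathbb P_j^\alpha\big[E_j^\alpha\cap F_j\cap\{\text{flag at }j\}\big]\le\delta+o(\delta).\tag{13}$$

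*Change of measure.* The parameters, tilts, inputs, data coordinates and flags of the earlier periods are independent of the record and tail of period $j$, and their law does not depend on $\alpha$. On the records where $\kappa\,d\mathbb Q_0/d\mathbb Q_\alpha\le1$, the flag probability turns $\mathbb Q_\alpha$ into $\kappa\mathbb Q_0$. Both parts of Lemma 6 then show that the corresponding term of (13) is at least
$$\kappa\big(\mathbb P_j^0[E_j^\alpha\cap F_j]-o(1)\big).$$
Write $E_j=E_j^\gamma\cup E_j^{-\gamma}$. Since $\mathbb P_j^0[F_j^c]\le(j-1)\kappa$,
$$\frac1J\sum_{j\le J}\mathbb P_j^0[E_j]\le\frac{2\delta}{J\kappa}+\frac{J\kappa}2+o(1)=\frac14+4\delta+o(1)\le0.45+o(1).$$
Fix $j$ with $\mathbb P_j^0[E_j]\le0.45+o(1)$. Outside $E_j$ we have $\operatorname{rad}I\ge\gamma\Delta_j-1$.

*Comparison with $W$.* Under $\mathbb P_j^0$, the inputs of period $j$ are i.i.d. with law $\nu$. By (11) and Chebyshev's inequality, with probability $1-o(1)$,
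$$\gamma\Delta_j-1\ge(1-\eta-o(1))A_j\sqrt{2\Lambda K\Sigma}\ge n^{1/8}.$$
Since clip is $1$-Lipschitz, $\sigma_t\le A_lx_k^i/\sqrt{m_i}$ during stage $k$ of a block $i$ in period $l\le j$. Replacing each $x^i$ by its isotonic regression gives a schedule of this upper bound. By (1) and (2), with probability $1-o(1)$,
$$W\le\sum_{l\le j}A_l^2\sum_{i\in\text{period }l}W(x^i)\le(1+o(1))\frac{A_j^2K\Sigma}{\rho'}.$$
Here the earlier periods contribute only $O(A_j^2K/\phi^2)$, because $\nu$ has finite support.

Therefore, with $\mathbb P_j^0$-probability at least $0.55-o(1)$,
$$\operatorname{rad}I\ge\max\big\{n^{1/8},\ (1-\eta-o(1))\sqrt{2\rho'W\Lambda}\big\}.$$
Choose $\eta$ and $\rho'$ so that $(1-\eta)\sqrt{\rho'}>(1-\varepsilon)\sqrt\rho$. For large $n$, some instance in the mixture $\mathbb P_j^0$ satisfies the claim. □

## 6 CONCLUSION AND OUTLOOKS

Peel et al. used later examples to estimate the variance of $\hat R_n$. Using them to estimate the risk itself replaces $V$ by $W$. For intervals computed from the loss matrix and valid for all learners, Theorems 3–5 give the best leading term as a function of $W$, both when $L\gg\ln n$ and when $\ln20\le L\ll\ln n$.

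We have not determined the constant when $L$ is proportional to $\ln n$. Our lower bounds do not cover procedures tailored to a known learner, or procedures that inspect the examples beyond their losses. Finally, the certificates of Theorem 3 are not designed to be computationally efficient, and it would be useful to know how many loss evaluations a radius governed by $W$ requires.
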